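# Chaotic Limit Sets from Mixed Discounting in Binary Cyclic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary cyclic game, every player has two strategies and reacts to one predecessor. Czechowski and Piliouras proved that bounded follow-the-regularized-leader (FoReL) trajectories in these games obey the Poincaré–Bendixson theorem, whatever the payoffs and regularizers. We determine how this guarantee depends on the players' memory. Each player may weight past payoffs by any mixture of exponential discounts whose rates have finite variance. This covers FoReL, exponential forgetting, filtered optimism and hyperbolic discounting.

We prove a dichotomy for every binary cyclic game without weakly dominant strategies that has at least six players, or at least four if the number of players who try to match their predecessor is even. If each player uses a single discount rate, the Poincaré–Bendixson property holds for all regularizers. If even one player mixes rates, however slightly, then an open and dense set of regularizers admits a bounded trajectory whose limit set has positive topological entropy. Regularizers are compared here by the uniform distance between their derivatives, and the limit set is not claimed to attract. If all memory kernels are non-integrable, these chaotic trajectories earn strictly more social welfare than the fully mixed Nash equilibrium.

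## 1 Introduction

Learning in games can be chaotic with two players and three strategies [14], or with three populations and two strategies each [13]. Conditions that exclude chaos without restricting the payoffs are therefore valuable. Czechowski and Piliouras [6] found one in the interaction graph. When binary players are arranged in a directed cycle, FoReL is a monotone cyclic feedback system, and its bounded limit sets are as simple as those of a planar flow.

A FoReL player gives all past payoffs the same weight. Many other learners do not. Some forget exponentially, some forget according to a power law, and optimistic learners add a forecast that gives recent payoffs extra weight. None of this changes the interaction graph. This leads to three questions.

- Does the cycle exclude chaos by itself, or only together with a particular kind of memory?
- Which memories preserve the guarantee?
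- When it fails, do the players pay for the chaos in welfare?

**Our approach and results.** We answer these questions for memories that are mixtures of exponential discounts with finite variance. We consider binary cyclic games without weakly dominant strategies, with $N\ge6$ players, or with $N\ge4$ players and an even number of matchers.

Theorem 2 shows that the Poincaré–Bendixson property holds for all regularizers *if and only if* every player uses a single discount rate. Otherwise chaotic limit sets exist for an open and dense set of regularizers. The game and all the memories are fixed in advance. One player with an arbitrarily small amount of optimism suffices.

Theorem 4 shows that, when all memory kernels are non-integrable, the resulting chaos has strictly higher average welfare than the fully mixed equilibrium.

The proof constructs a fast oscillation that travels around the cycle. During each lap, the player with mixed memory may make a large excursion in score. Her successor is insensitive to its size, but her own memory records it. The record slows her down and lengthens the lap. A longer lap in turn requires a higher peak of her predecessor's score, and this peak determines the size of the excursion. This loop has two consistent solutions, with and without an excursion. A fixed point argument lets us prescribe the choice in every lap, provided that we never skip twice in a row.

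Two restrictions should be kept in mind. Density refers to the uniform distance between first derivatives of regularizers. Our perturbations are not small in the second derivative, and we do not decide the case of the exact entropic regularizer. Also, like the theorem of [6], ours concerns which bounded limit sets exist, and not the size of their basins.

**Related work.** The positive half of the dichotomy is a direct application of the theorem of Mallet-Paret and Smith [11], made in the same way as in [6]. Our contribution is the converse. Benaïm and Hirsch [4] studied smoothed fictitious play in cyclic matching games earlier. The Poincaré–Bendixson property survives discrete delays [10], and also Erlang kernels, which place exponential filters in series and merely lengthen the cycle (see [7]). Mixtures place the filters in parallel. Chaos is known in cyclic systems with non-monotone interactions [8], whereas all our interactions are strictly monotone.

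Anticipatory learning was studied by Shamma and Arslan [15]. Recent work on linearly filtered payoffs compares cumulative rewards [2] and shows that passivity is necessary for local stability in all contractive games [1]. Cheung and Piliouras [5] proved volume expansion for discrete-time optimistic learning in coordination games. These results do not concern symbolic dynamics in limit sets. Prescribing a symbol sequence near a singular limit is in the spirit of the anti-integrable method of Aubry and Abramovici [3].

## 2 Preliminaries

### 2.1 Binary cyclic games

Players are indexed by $i\in\mathbb Z/N\mathbb Z$, and $x_i$ is the probability that player $i$ uses her first strategy. Her payoff is
$$u_i(x)=v_i(x_{i-1})+x_iV_i(x_{i-1}),$$
where $v_i$ and $V_i$ are affine. We assume throughout that no strategy is weakly dominant, that is, $V_i(0)V_i(1)<0$. Then
$$V_i(x_{i-1})=-\sigma_ic_i(x_{i-1}-p_{i-1}),\qquad c_i>0,\quad \sigma_i=\pm1,$$
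where $p\in(0,1)^N$ is the fully mixed Nash equilibrium.

Player $i$ is a *mismatcher* if $\sigma_i=1$ and a *matcher* if $\sigma_i=-1$. Exchanging the names of her strategies flips both $\sigma_i$ and $\sigma_{i+1}$. We call the game *even* or *odd* according to the number of matchers. Any two sign patterns of the same parity differ by such renamings.

### 2.2 Follow-the-regularized-leader equations with memory

A *regularizer* is a function $h\in C^2(0,1)\cap C[0,1]$ with $h''>0$, $h'(0+)=-\infty$ and $h'(1-)=+\infty$. Its choice map is
$$Q(z)=\operatorname{argmax}_{x\in[0,1]}\{zx-h(x)\}=(h')^{-1}(z).$$
We topologize regularizers by the possibly infinite distance $\sup|h'-\tilde h'|$. If this distance is at most $\delta$, then $Q(z-\delta)\le\tilde Q(z)\le Q(z+\delta)$. Hence nearby regularizers have uniformly close choice maps.

A *memory kernel* is a function
$$k(s)=\int_{[0,\infty)}e^{-\lambda s}\,\nu(d\lambda),$$
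where $\nu$ is a probability measure with finite variance. The kernel is *exponential* if $\nu$ is a point mass and *mixed* otherwise. We write $(k*v)(t)=\int_0^tk(t-s)v(s)\,ds$. The learning dynamics are
$$z_i(t)=\beta_i+k_i(t)\,\zeta_i(0)+\big(k_i*V_i(x_{i-1})\big)(t),\qquad x_i=Q_i(z_i).\tag{1}$$
The initial condition consists of a permanent score difference $\beta_i$ and a score difference $\zeta_i(0)$ that is forgotten like a payoff. FoReL is the case $k_i\equiv1$, which is exponential with rate zero.

**Lemma 1.** *Let $m_i$ be the mean of $\nu_i$ and put $\zeta_i=z_i-\beta_i$. Then (1) is equivalent to*
$$\dot\zeta_i=V_i(x_{i-1})-m_i\zeta_i+r_i*\zeta_i,\tag{2}$$
*where $r_i\ge0$ is bounded and $\int_0^\infty r_i=m_i-1/\int_0^\infty k_i$, with $1/\infty=0$. If $k_i$ is exponential, then $r_i=0$. If $k_i$ is mixed, then $r_i$ is continuous, positive and log-convex, and $r_i'<0$ on $(0,\infty)$.*

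*Proof.* We drop the index. By the Nevanlinna representation [9, Proposition 2.2], there is a positive measure $\nu'$, with total mass equal to the variance of $\nu$, such that
$$\Big(\int\frac{\nu(d\lambda)}{\omega+\lambda}\Big)^{-1}=\omega+m-\int\frac{\nu'(d\lambda)}{\omega+\lambda}\qquad(\omega\notin\mathbb R).$$
The left side is analytic and real near each $\omega>0$. By Stieltjes inversion, $\nu'$ is supported in $[0,\infty)$.

Set $r(s)=\int e^{-\lambda s}\nu'(d\lambda)$. The Laplace transforms satisfy $1/\hat k=\omega+m-\hat r$, which gives (2). Letting $\omega\downarrow0$ gives $\int r$. The remaining properties hold for every nonzero, bounded, integrable mixture of exponentials. ∎

### 2.3 Limit sets and chaos

The *limit set* of a bounded trajectory $z$ is the set of locally uniform limits of translates $z(t_j+\cdot)$ with $t_j\to\infty$. By (2), $z$ is Lipschitz, so this is a compact set of functions on $\mathbb R$. Time translation acts on it as a flow, whose equilibria are the constant functions. For an ordinary differential equation, evaluation at time zero identifies it with the usual $\omega$-limit set.

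**Definition 1.** The dynamics have the *Poincaré–Bendixson property* if the limit set of every bounded trajectory is a periodic orbit, or consists of equilibria and possibly orbits connecting them.

**Theorem 1** (Mallet-Paret and Smith [11]). *A $C^1$ system $\dot y_i=\Phi_i(y_{i-1},y_i)$, $i\in\mathbb Z/N\mathbb Z$, on $\mathbb R^N$ with $\partial\Phi_i/\partial y_{i-1}\ne0$ everywhere has the Poincaré–Bendixson property.*

A sequence of zeros and ones is *admissible* if it has no two consecutive zeros. The shift on two-sided admissible sequences is the *golden mean shift*. Its topological entropy is $\log\frac{1+\sqrt5}2$.

**Definition 2.** A bounded trajectory is *chaotic* if its limit set has a closed cross-section with two properties. Every orbit meets it, with return times bounded above and away from zero. The return map is continuous and has the golden mean shift as a topological factor.

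Such a limit set has positive topological entropy, contains no equilibrium, and is not a periodic orbit. It therefore violates the Poincaré–Bendixson property.

## 3 The dichotomy for learning with memory

**Theorem 2.** *Fix a binary cyclic game without weakly dominant strategies, either even with $N\ge4$ or odd with $N\ge6$. Fix memory kernels $k_0,\dots,k_{N-1}$ as in Section 2.2.*

1. *If all kernels are exponential, then (1) has the Poincaré–Bendixson property for every collection of regularizers.*
2. *If some kernel is mixed, then (1) has a chaotic trajectory for every collection of regularizers in an open and dense set.*

We first state a coding theorem for an explicit family of nonlinearities. We prove it in Sections 3.2–3.4 and deduce Theorem 2 in Section 3.5.

### 3.1 A coding theorem

Number the players so that $k_0$ is mixed. Rename strategies so that everyone is a mismatcher, except for player 2 in the odd case. Put
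$$T=N-\tfrac74\ \ \text{(even case)},\qquad T=N-\tfrac{15}4\ \ \text{(odd case)},\qquad \theta=T-\tfrac58 .$$
Thus $T\ge9/4$. We assign each player a level $\ell_i$ and two durations $d_i,e_i$.

| Player | Kind | $\ell_i$ | $d_i$ | $e_i$ |
|---|---|---|---|---|
| $0$ and $N-2$ | narrow | $1/8$ | $1/8$ | $1/2$ |
| $2$, in the odd case | narrow | $1/2$ | $1/8$ | $1/2$ |
| all others | wide | $1$ | $1$ | $d_{i-1}$ |

No two narrow players are adjacent. If there are $j$ consecutive wide players, then $T\ge j+5/4$.

Let $\varphi$ be smooth and nondecreasing, with $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[1,\infty)$. For positive parameters $\varepsilon,\Lambda,H$, define a step and a wall by
$$g_i(y)=-\tfrac14+\tfrac54\,\varphi\big((y-\ell_i)/\varepsilon^2\big),\qquad w(y)=\Lambda\,\varphi(y/\varepsilon^2).$$
Our nonlinearities are the nondecreasing functions
$$f_i(y)=g_i(y)-w(-y)\quad(i\ne N-1),$$
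$$f_{N-1}(y)=g_{N-1}(y)-w(-y)+w(y-\theta)+H .$$
Put $\rho_i(s)=\varepsilon^2r_i(\varepsilon s)$, so that $\int\rho_i\le\varepsilon m_i$. Consider the rescaled system
$$\dot y_i=-\sigma_iF_{i-1}(y_{i-1})-\varepsilon m_iy_i+\rho_i*y_i,\qquad t\ge0.\tag{3}$$

**Theorem 3.** *In this setting there are $H,\varepsilon,\Lambda,L>0$ with the following property. Let the $F_i$ be continuous, with $|F_i-f_i|\le\varepsilon$ on $[-L,L]$. Let $(\chi_n)_{n\ge1}$ be admissible, with $\chi_1=1$. Then (3) has a solution with all $|y_i|\le L$ such that:*

1. *$|\dot y_0|\ge1/8$ whenever $|y_0-1/8|\le1/32$, and the times $a_1<a_2<\cdots$ at which $y_0$ crosses $1/8$ downward form an infinite sequence with gaps in $[1,N]$;*
2. *for $n\ge2$, the integral $\int_{a_{n-1}}^{a_n}w(y_{N-1}-\theta)\,dt$ is zero if $\chi_n=0$ and is at least one if $\chi_n=1$.*

Constants in $O(\cdot)$ below depend only on $N$ and the $m_i$. In particular, **they do not depend on $H$ or $\Lambda$**.

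### 3.2 The response of one player

We first describe what a player passes on to her successor.

**Definition 3.** A *signal of type $i$ and tolerance $\gamma$* consists of times $a_n<s_n<b_n$, $n\in\mathbb Z$, and measurable functions $G:\mathbb R\to[-\frac14,1]$ and $\Omega:\mathbb R\to[0,\Lambda]$, such that:

- $s_{n+1}-s_n$, $s_n-a_n$ and $b_n-s_n$ are within $\gamma$ of $T$, $d_i$ and $e_i$ respectively;
- $G=-\frac14$ on $[a_n,b_n]$ and $G=1$ on $[b_n+8\varepsilon^2,a_{n+1}-8\varepsilon^2]$;
- $\Omega$ vanishes outside the *windows* $U_n=[s_n-10\varepsilon,s_n+10\varepsilon]$.

We call the intervals on which $G$ is unspecified *transitions*. Put $I_n=\int_{U_n}\Omega$ and define a probability density on $U_n$ by
$$\pi_n=\frac{\Omega+(\frac12-I_n)_+/|U_n|}{\max(I_n,\frac12)}\,\mathbf 1_{U_n}.\tag{4}$$
If $I_n\ge\frac12$, then $I_n\pi_n=\Omega$ on $U_n$.

Take a signal of type $i-1$, a bounded measurable forcing $q$, and numbers $\xi_n\in[-\varepsilon,\varepsilon]$. Set $s_n'=a_n$ if $i$ is a mismatcher and $s_n'=b_n$ if $i$ is a matcher. The *response* of player $i$ is the solution of
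$$\dot y=-\sigma_i\Big(G-\sum_nJ_n\pi_n\Big)+q,\qquad y(s_n')=\xi_n\quad(n\in\mathbb Z).\tag{5}$$
Each *lap* $[s_n',s_{n+1}']$ contains exactly one window. So (5) determines both $y$ and the *impulses* $J_n$.

When $\gamma=\varepsilon=0$ and $q=0$, we obtain the *ideal lap*. Write $R=d_{i-1}+e_{i-1}$ and $J=T-\frac54R$, and measure time from the start of the lap.

- A mismatcher rises with slope $\frac14$ for time $R$, with an upward jump $J$ at time $d_{i-1}$. She then falls to zero with slope $-1$.
- The matcher rises with slope $1$ for time $T-R$. She then falls to zero with slope $-\frac14$, with a downward jump $J$ at time $T-\frac18$.

The possible values of $R$ are $\frac58$, $\frac98$ and $2$. They occur when $i$ is immediately preceded by zero, one and at least two wide players. The bound $T\ge j+5/4$ shows that the peak $T-R$ is at least $\frac98$, and that $J\ge\frac58$. It also gives the following facts.

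- A narrow mismatcher crosses $\ell_i$ upward at time $\frac12$, before her jump at time $1$.
- A wide player jumps from at most $\frac14$ to at least $\frac32$.
- Every mismatcher crosses $\ell_i$ downward at time $T-\ell_i$.
- The matcher crosses $\frac12$ upward at time $\frac12$, and jumps from at least $\frac78$ to $\frac1{32}$.

In every case, the ideal lap crosses $\ell_i$ upward at time $e_i$ and downward at time $T-d_i$.

**Lemma 2.** *There are $\gamma_0>0$ and $C\ge2$, depending only on $N$, with the following property. Suppose the signal has tolerance $\gamma$, where $\varepsilon\le\gamma\le\gamma_0$, and $|q|\le\gamma$. Then:*

*(a) Each lap is within $C\gamma$ of the ideal lap, except at times within $C\gamma$ of the jump. Moreover, $|y|\le N$ and $\frac12\le J_n\le N$.*

*(b) Each lap crosses $\ell_i$ exactly twice. Let $a_n'<s_n'<b_n'$ be the crossings next to $s_n'$. These times, with $G'=g_i(y)$ and $\Omega'=w(-y)$, form a signal of type $i$ and tolerance $C\gamma$.*

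*(c) Its window integrals satisfy $I_n'=0$ if $\xi_n=\varepsilon$, and $I_n'\ge\Lambda\varepsilon/2$ if $\xi_n=-\varepsilon$.*

*(d) The crossing times satisfy*
$$\begin{aligned}
s_n'-a_n'&=\ell_i+\textstyle\int_{a_n'}^{s_n'}q+O(\varepsilon)&&\text{for a mismatcher},\\
b_n'-s_n'&=\tfrac12-4\textstyle\int_{s_n'}^{b_n'}q+O(\varepsilon)&&\text{for a narrow mismatcher},\\
a_n'&=s_n+O(\varepsilon)&&\text{for the matcher}.
\end{aligned}$$

*Proof.* Integrating (5) over a lap gives $J_n=J+O(\gamma)$. Integrating from each end of the lap up to the window gives closeness to the ideal lap. Inside the window, the impulse has the same sign as the drift, so $y$ is monotone there. This proves (a).

For small $\gamma_0$, a lap consists of one rising part and one falling part, both with $|\dot y|\ge\frac18$, together with two transitions. One transition is at the bottom and the other at the peak, so both are far from the level $\ell_i$. Hence there are exactly two crossings, each within $O(\gamma)$ of its ideal time. Each passage through $[\ell_i,\ell_i+\varepsilon^2]$ takes time at most $8\varepsilon^2$.

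For $|t-s_n'|\le\frac1{16}$ we have $|\dot y|\le2$, and therefore
$$\xi_n+\tfrac18|t-s_n'|-17\varepsilon^2\le y(t)\le\xi_n+2|t-s_n'|.$$
Thus $y>0$ outside the new windows, which completes (b). If $\xi_n=\varepsilon$, then $y>0$ in the window too. If $\xi_n=-\varepsilon$, then $y\le-\varepsilon/2\le-\varepsilon^2$ for $|t-s_n'|\le\varepsilon/4$. This proves (c).

The first two formulas in (d) follow by integrating (5) over $[a_n',s_n']$ and $[s_n',b_n']$, which meet no window of the input in these cases. The third holds because the matcher crosses $\ell_2$ downward inside $U_n$. ∎

### 3.3 Closing the cycle

Fix $\kappa>0$ with $8\kappa C^N\le\min(\gamma_0,10^{-3})$, and put $K=1+2N\max_im_i$. We choose $H$ in Section 3.4, independently of $\varepsilon$. We then take $\varepsilon$ small, in particular so that $K\varepsilon\le\kappa$, and set
$$W^*=\frac{10H}{\rho_0(N)},\qquad \Lambda=\frac{4(N+2W^*)}{\varepsilon},\qquad L=N+2W^*+2H .$$

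**The unknowns.** Let $\mathcal K$ be the set of the following data:

- a signal $(a_n,s_n,b_n,G,\Omega)$ of type $0$ and tolerance $8\kappa$, with $s_0=-\frac54$ and $|s_n-a_n-\frac18|\le\kappa$;
- forcings on $\mathbb R$ with $|q_0|\le2\kappa$ and $|q_i|\le K\varepsilon$ for $i\ne0$;
- numbers $\xi_{i,n}\in[-\varepsilon,\varepsilon]$;
- numbers $W_n\in[1,W^*]$ for $n\ge1$ with $\chi_n=1$, and $W_n=0$ for all other $n$;
- a measurable function $\psi:[0,\frac58]\to[0,H]$, which is needed only for the first lap.

As coordinates for the signal we use its three sequences of time differences, and the restrictions of $G$ to transitions and of $\Omega$ to windows, translated to fixed intervals. All function coordinates carry the weak-* topology of $L^\infty$. Then $\mathcal K$ is a compact, convex, metrizable subset of a locally convex space.

**One pass around the cycle.** Starting from the given signal, apply Lemma 2 to players $1,\dots,N-1$ in turn, using $q_i$ and $\xi_{i,n}$. This gives responses $y_i$ and signals with times $a_{i,n},s_{i,n},b_{i,n}$.

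Apply the lemma once more to player $0$, and call the response $\bar y_0$. We shift its index so that $\bar y_0(\tau_n)=\xi_{0,n}$, where $\tau_n=a_{N-1,n+1}$. Summing the formulas of Lemma 2(d) gives
$$\begin{aligned}
\tau_{n-1}&=a_n-T+\tfrac18+O(\varepsilon),\\
s_{N-1,n}&=\tau_{n-1}+1+O(\varepsilon),\\
b_{N-2,n}&=\tau_{n-1}+\tfrac{13}8+O(\varepsilon).
\end{aligned}\tag{6}$$
In the odd case we used $a_{2,n}=s_{1,n}+O(\varepsilon)=a_n+O(\varepsilon)$. In particular, $|\tau_0+\frac54|\le10\kappa$.

The ideal peak of $y_{N-1}$ is $\theta$. Hence $y_{N-1}<\theta$ outside the intervals $U_n^+=[b_{N-2,n}-\frac18,\,b_{N-2,n}+\frac18]$. Let $M_n$ be its maximum on $U_n^+$. Integrating from the peak to $\tau_n$, where $y_{N-1}=1$, and using (6), we find
$$M_n-\theta=\tau_n-a_n-\tfrac18+O(\varepsilon).\tag{7}$$
Put $I_n^+=\int_{U_n^+}w(y_{N-1}-\theta)$, and define a density $\pi_n^+$ on $U_n^+$ from this integrand as in (4). Since $|\dot y_{N-1}|\le2$ on $U_n^+$,
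$$M_n\le\theta\ \Rightarrow\ I_n^+=0,\qquad M_n\ge\theta+\varepsilon\ \Rightarrow\ I_n^+\ge\Lambda\varepsilon/2.\tag{8}$$

**The excursions.** Let $\alpha=\varepsilon m_0$, and let $\pi_n$ be the densities of the signal of player $N-1$. Define
$$B_n(t)=\int_{-\infty}^te^{\alpha(s-t)}(\eta_n\pi_n-\pi_n^+)(s)\,ds,\qquad \eta_n=\frac{\int e^{\alpha s}\pi_n^+(s)\,ds}{\int e^{\alpha s}\pi_n(s)\,ds}\in[1,2].$$
Then $0\le B_n\le2$. The function $B_n$ vanishes before the window of $\pi_n$ and after $U_n^+$, and is at least $1$ between them. By (6), for each $n\ge1$ we have $B_n\ge1$ on an interval of length $\frac15$ in $[\tau_{n-1},\tau_n]\cap[0,\infty)$.

For $t\ge0$ put
$$Y(t)=\sum_{n\ge1}W_nB_n(t)+\mathbf 1_{\{t\le5/8\}}\int_t^{5/8}e^{\alpha(s-t)}\psi(s)\,ds,$$
$$y_0=\bar y_0+Y,\qquad P=\rho_0*Y.$$
The function $P$ is player 0's record of her excursions. It is nonincreasing on any interval where $Y=0$.

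We have $|y_0|\le L$ and $Y\ge0$. The support of $Y$ lies in the intervals $[\tau_{n-1}+\frac78,\tau_{n-1}+\frac{31}{16}]$, on which $\bar y_0\ge\frac15$. Consequently $f_0(y_0)=f_0(\bar y_0)$.

**The map.** Write $[\,\cdot\,]_a^b$ for projection onto $[a,b]$, and put $E_i=-\sigma_i(F_{i-1}-f_{i-1})(y_{i-1})$. Let $I_{i,n}$ be the window integrals of the response of player $i$. Let $J_{i,n}$ be the impulse that player $i+1$ receives in the $n$-th window of her input. For $i=N-1$ we add $\eta_nW_n$ to this impulse. Thus
$$\tfrac12\le J_{i,n}\le N+2W^*<\Lambda\varepsilon/2.\tag{9}$$

We define new data as follows.

1. The new value of the gap $s_n-s_{n-1}$ is $s_n-\tau_{n-1}$. The other signal coordinates are those of the signal of $\bar y_0$.
2. The new forcings vanish for $t<0$. For $t\ge0$ they are
$$q_i=E_i-\varepsilon m_iy_i+\rho_i*y_i\quad(i\ne0),$$
$$q_0=E_0-\alpha\bar y_0+\rho_0*\bar y_0+[P-H]_{-\kappa}^{\kappa}.$$
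3. The new $\xi_{i,n}$ is $[\xi_{i,n}+I_{i,n}-J_{i,n}]_{-\varepsilon}^{\varepsilon}$.
4. If $\chi_n=1$, the new $W_n$ is $[2W_n-I_n^+]_1^{W^*}$.
5. The new $\psi$ is $(H-\kappa-P)_+$.

**Lemma 3.** *This map has a fixed point in $\mathcal K$. At a fixed point, $\tau_n=s_n$, the given signal is the signal of $\bar y_0$, and $I_{i,n}=J_{i,n}$ for all $i,n$.*

*Proof.* By (6), the new gaps differ from $T$ by at most $\kappa+O(\varepsilon)$. By Lemma 2(d) and $|q_0|\le2\kappa$, the new differences $s_n-a_n$ and $b_n-s_n$ differ from $\frac18$ and $\frac12$ by at most $\kappa/2+O(\varepsilon)$ and $6\kappa+O(\varepsilon)$. The bounds on the forcings follow from $|E_i|\le\varepsilon$, Lemma 2(a) and the choice of $K$. So $\mathcal K$ is mapped into itself.

Suppose a sequence of data converges. Then the primitives of $G$, $\pi_n$ and $q$ converge locally uniformly. Hence the impulses converge, and the response converges locally uniformly. Its crossing times are unique, so they converge too, as do all coordinates of its signal. We repeat this around the cycle. The formulas for $B_n$, $Y$ and $P$ also pass to the limit. The map is therefore continuous, and the Schauder–Tychonoff theorem gives a fixed point.

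Rule 1 yields $\tau_n=s_n$ and the equality of the two signals. If $I_{i,n}>J_{i,n}$, rule 3 forces $\xi_{i,n}=\varepsilon$, so $I_{i,n}=0$ by Lemma 2(c). If $I_{i,n}<J_{i,n}$, it forces $\xi_{i,n}=-\varepsilon$, so $I_{i,n}\ge\Lambda\varepsilon/2$. Both contradict (9). ∎

### 3.4 The choice in each lap

We now work at a fixed point. Combining (7), Lemma 2(d) and rule 2 gives, for $n\ge1$,
$$\Big|M_n-\theta-\int_{a_n}^{s_n}[P-H]_{-\kappa}^{\kappa}\,dt\Big|\le C_0\varepsilon.\tag{10}$$
Here $C_0$ is independent of $H$. The interval $[a_n,s_n]$ has length at least $\frac1{16}$, and $P$ is nonincreasing on it.

Write $r=r_0$. By Lemma 1 there is an integer $S\ge1$ with $\sum_{j\ge S}r(j)\le r(2)/4$. Set
$$C_1=16(C_0+1),\qquad c=-\frac{r'(S)}{r(S)}>0,\qquad H=\frac{12C_1}{c}.$$
By log-convexity, $r'\le-cr$ on $(0,S]$. We take $\varepsilon$ small enough that $C_1\varepsilon<\min(\kappa,H)$, $c\varepsilon\le1$ and $N\varepsilon\le1$. The point of this choice of $H$ is that a record of size $H$ loses more in one lap than the error in (10).

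**Lemma 4.** *For every $n\ge1$ we have $I_n^+=W_n$ and $P(s_n)\le H+C_1\varepsilon$. If $\chi_n=1$, then also $P(a_n)\ge H-C_1\varepsilon$.*

*Proof.* We use induction on $n$. The main step is the implication
$$W_n\le1\quad\Longrightarrow\quad P\le H-C_1\varepsilon\ \text{ on }[a_n,s_n].\tag{11}$$
For $n=1$ it holds for small $\varepsilon$, because $W_1\le1$ gives $P\le N(2+2H)\varepsilon^2r(0)$ on $[0,s_1]$.

Let $n\ge2$. For $t\ge s_{n-1}$, consider the record of the earlier laps,
$$P^{\rm old}(t)=\int_0^{s_{n-1}}\rho_0(t-s)Y(s)\,ds .$$
Let $D\subset[0,s_{n-1}]$ be an interval of length at most $1/\varepsilon$. Its right endpoint is followed within time $N$ by some $s_j$ with $1\le j<n$. By induction,
$$\varepsilon^2r(2)\int_DY\le P(s_j)\le2H.$$
Thus the times $s$ with $t-s\ge S/\varepsilon$ contribute at most $2H\sum_{j\ge S}r(j)/r(2)\le H/2$ to $P^{\rm old}(t)$. For the remaining times we have $\rho_0'(t-s)\le-c\varepsilon\rho_0(t-s)$. Hence
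$$\dot P^{\rm old}\le-c\varepsilon\,(P^{\rm old}-H/2)\qquad(t>s_{n-1}).$$
Since $a_n-s_{n-1}\ge1$, for $t\ge a_n$ we obtain
$$P^{\rm old}(t)\le\tfrac H2+e^{-c\varepsilon}\big(\tfrac H2+C_1\varepsilon\big)\le H+C_1\varepsilon-\tfrac14c\varepsilon H=H-2C_1\varepsilon .$$
If $W_n\le1$, the $n$-th excursion adds at most $2\varepsilon^2r(0)\le C_1\varepsilon$. This proves (11).

By (10) and (8), the conclusion of (11) implies $M_n<\theta$ and $I_n^+=0$. This settles the case $\chi_n=0$.

Suppose $\chi_n=1$. If $I_n^+>W_n$, rule 4 forces $W_n=1$. Then $I_n^+=0$ by the previous paragraph, a contradiction. Therefore $I_n^+\le W_n<\Lambda\varepsilon/2$, and (8) gives $M_n<\theta+\varepsilon$. By (10) and the monotonicity of $P$,
$$P(s_n)\le H+C_1\varepsilon<2H.$$
On the other hand, $P(s_n)\ge W_n\rho_0(N)/5$. So $W_n<W^*$, and rule 4 excludes $I_n^+<W_n$ as well.

Thus $I_n^+=W_n\ge1$. Now (8) gives $M_n>\theta$, and (10) gives $P(a_n)\ge H-C_1\varepsilon$. ∎

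*Proof of Theorem 3.* We first remove the projection from rule 2. Log-convexity gives $r(s+\Delta)/r(s)\ge r(\Delta)/r(0)$. Since $Y\ge0$, it follows that
$$P(t+\Delta)\ge\mu P(t)\quad(0\le\Delta\le3N),\qquad \mu=\frac{r(3N\varepsilon)}{r(0)},$$
and $\mu\to1$ as $\varepsilon\to0$.

Every $t\ge0$ is followed within time $N$ by some $s_n$ with $n\ge1$. By Lemma 4, for small $\varepsilon$,
$$P(t)\le(H+C_1\varepsilon)/\mu\le H+\kappa .$$
Because $\chi$ is admissible and $\chi_1=1$, every $t\ge a_1$ is preceded within time $3N$ by some $a_n$ with $\chi_n=1$. Hence
$$P(t)\ge\mu(H-C_1\varepsilon)\ge H-\kappa .$$
This lower bound also holds on $[\frac58,a_1]$, where $Y=0$. Extend $\psi$ by zero. Together with rule 5, these bounds give
$$[P-H]_{-\kappa}^{\kappa}-\psi=P-H\qquad(t\ge0).\tag{12}$$

By Lemma 3, (9) and (4), each impulse term equals the actual wall term $w(-y_i)$ on its window. By Lemma 4, $W_n\pi_n^+=w(y_{N-1}-\theta)$ on $U_n^+$ for $n\ge1$. For $i\ne0$, equation (5) and rule 2 now give (3).

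For player $0$, we add (5) to
$$\dot Y=-\alpha Y+\sum_nW_n(\eta_n\pi_n-\pi_n^+)-\psi$$
and use (12). The result is
$$\dot y_0=-f_{N-1}(y_{N-1})+E_0-\alpha y_0+\rho_0*y_0,$$
which is again (3). These identities hold almost everywhere and have continuous right sides, so $y$ is a classical solution.

Statement 1 follows from the shape of the laps in Lemma 2, since $Y$ vanishes whenever $|y_0-\frac18|\le\frac1{32}$. The integral in statement 2 equals $I_n^+=W_n$. ∎

### 3.5 Proof of Theorem 2

If all kernels are exponential, (2) becomes
$$\dot\zeta_i=-m_i\zeta_i+V_i\big(Q_{i-1}(\beta_{i-1}+\zeta_{i-1})\big).$$
Since $V_i'Q_{i-1}'\ne0$, Theorem 1 proves part 1.

For part 2, take the constants of Theorem 3. Given $A>0$ and $\beta\in\mathbb R^N$, the substitution $\zeta_i(t)=Ay_i(t/\varepsilon)$ turns (2) into (3), with
$$F_i(y)=\frac{\varepsilon c_{i+1}}A\big(Q_i(\beta_i+Ay)-p_i\big).$$
Let $\mathcal U$ be the set of collections of regularizers for which some $A,\beta$ give $|F_i-f_i|<\varepsilon$ on $[-L,L]$ for all $i$. By Section 2.2, $\mathcal U$ is open.

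**Density.** Take any regularizers $h_i^*$, with choice maps $Q_i^*$, and any $\delta>0$. Put $\beta_i=(h_i^*)'(p_i)$ and prescribe
$$Q_i(\beta_i+Ay)=p_i+\frac A{\varepsilon c_{i+1}}\Big(f_i(y)+\frac{\varepsilon y}{2L}\Big),\qquad|y|\le L.$$
This function has positive derivative. For small $A$, its domain lies in $(\beta_i-\delta,\beta_i+\delta)$, and its values lie strictly between $Q_i^*(\beta_i-\delta)$ and $Q_i^*(\beta_i+\delta)$.

Extend it to a $C^1$ function with positive derivative that equals $Q_i^*$ outside that interval. Its inverse is the derivative of a regularizer within distance $2\delta$ of $h_i^*$. The resulting collection belongs to $\mathcal U$.

**Chaos.** Fix a collection in $\mathcal U$. Choose an admissible $\chi$ with $\chi_1=1$ that contains every finite admissible word infinitely often. Let $y$ be the solution from Theorem 3.

By statement 1 of that theorem, the zeroth coordinate of every limit trajectory passes through the level $\frac18$ strictly monotonically. Its downward crossings have gaps in $[1,N]$ and vary continuously with the trajectory. The limit trajectories with a downward crossing at time zero therefore form a closed cross-section with a continuous return map.

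Between consecutive downward crossings, the integral of $w(y_{N-1}-\theta)$ is continuous on the cross-section and takes values in $\{0\}\cup[1,\infty)$. Recording whether it vanishes defines a continuous map into the golden mean shift, which intertwines the return map with the shift. By the choice of $\chi$, the image contains every finite admissible word. It is compact and shift invariant, so it is the whole golden mean shift. Hence $z=\beta+Ay(\cdot/\varepsilon)$ is chaotic. ∎

## 4 From chaos to efficiency: social welfare analysis

We now compute what the players earn along bounded trajectories. We assume that every kernel is non-integrable. This holds for FoReL and for both examples in Section 5.

**Theorem 4.** *Consider a binary cyclic game without weakly dominant strategies, with $\int_0^\infty k_i=\infty$ for all $i$. Along every bounded trajectory of (1), the time average of $x$ converges to $p$. If all players use FoReL, the average social welfare converges to $\sum_iu_i(p)$. If some kernel is mixed and the limit set contains no equilibrium, in particular if the trajectory is chaotic, then*
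$$\liminf_{t\to\infty}\frac1t\int_0^t\sum_iu_i(x(s))\,ds>\sum_iu_i(p).$$

The convexity argument below is the one underlying the multipliers of Zames and Falb [16]. See [2] for related comparisons of rewards.

*Proof.* By Lemma 1, $m_i=\int r_i$. Setting $\zeta_i=0$ at negative times, we can write (2) as
$$V_i(x_{i-1}(t))=\dot\zeta_i(t)+\int_0^\infty r_i(s)\big(\zeta_i(t)-\zeta_i(t-s)\big)\,ds.\tag{13}$$
For any bounded $\phi$, the time average of $\int r_i(s)(\phi(t)-\phi(t-s))\,ds$ tends to zero, by dominated convergence. So the average of $V_i(x_{i-1})$ tends to zero, and the average of $x_{i-1}$ tends to $p_{i-1}$. The average of $v_i(x_{i-1})$ therefore tends to $v_i(p_{i-1})=u_i(p)$.

It remains to treat $x_iV_i$. Let $\Psi_i$ be a primitive of $Q_i(\beta_i+\cdot)$, and put
$$D_i(b,a)=\Psi_i(b)-\Psi_i(a)-\Psi_i'(a)(b-a).$$
This is positive unless $a=b$. Multiply (13) by $x_i=\Psi_i'(\zeta_i)$. Up to terms whose averages tend to zero, $x_iV_i$ equals
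$$\Delta_i(t)=\int_0^\infty r_i(s)\,D_i\big(\zeta_i(t-s),\zeta_i(t)\big)\,ds\ge0.$$
For FoReL, $\Delta_i=0$.

Suppose that $k_0$ is mixed and $\Delta_0(t_j)\to0$ for some $t_j\to\infty$. Since $r_0>0$, some limit trajectory has $\zeta_0$ constant on $(-\infty,0]$. Limit trajectories satisfy (13) with their full history. Hence $V_0(x_{N-1})=0$ on that half-line, and $\zeta_{N-1}$ is constant there too.

Continuing around the cycle, all coordinates are constant on $(-\infty,0]$. The limit set is closed and invariant, so it contains an equilibrium. If it contains none, we conclude that $\liminf_{t\to\infty}\Delta_0(t)>0$, which proves the inequality. ∎

## 5 Examples

### 5.1 One optimist in matched-mismatched pennies

The four-player game of [6] has two matchers and two mismatchers, so it is even. Let three players use FoReL [12]. Let player $0$ add a moving average of recent payoffs to her cumulative payoff, as in the anticipatory dynamics of [2]:
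$$z_0=(1-\delta)X+\delta Z,\qquad \dot X=V_0(x_3),\qquad \dot Z=V_0(x_3)-\lambda Z,$$
where $0<\delta<1$ and $\lambda>0$. The whole system is a five-dimensional ordinary differential equation. For player $0$,
$$k_0(s)=1-\delta+\delta e^{-\lambda s},\qquad r_0(s)=\delta(1-\delta)\lambda^2e^{-(1-\delta)\lambda s}.$$

At $\delta=0$, no regularizers produce a bounded chaotic trajectory. For each $\delta\in(0,1)$, an open and dense set of them does. By Theorem 4, the average welfare along these trajectories is eventually bounded below by a positive number, while the fully mixed equilibrium has welfare zero.

### 5.2 Hyperbolic discounting in the asymmetric N-penny game

In the asymmetric $N$-penny game of [6], all players are mismatchers. Let all of them use the same kernel,
$$k(s)=\frac1{1+s}=\int_0^\infty e^{-\lambda s}e^{-\lambda}\,d\lambda .$$
It is mixed and non-integrable. For every $N\ge4$, Theorems 2 and 4 give an open and dense set of regularizers with chaotic trajectories that outperform the fully mixed equilibrium. So the players need not have different memories for chaos to occur.

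## 6 Conclusions

The regularity of learning in binary cyclic games depends on the players' memory as well as on the graph. For the games of Theorem 2, and among finite-variance mixtures of exponential discounts, the Poincaré–Bendixson property holds for all regularizers exactly when each player uses one rate. Any mixing by one player permits chaotic limit sets. With non-integrable kernels, this chaos improves on the welfare of the fully mixed equilibrium.

Our argument leaves open three-player games, odd games with four or five players, and kernels that are not mixtures of exponentials. It also leaves open whether chaos occurs for the exact entropic regularizer, and whether it can be attracting.

## References

1. H. Abdelraouf, V. Gupta, J. S. Shamma. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308, 2026.
2. H. Abdelraouf, J. S. Shamma. Can a learner regret using a no-regret algorithm? A control-theoretic study of performance dominance. arXiv:2603.03173, 2026.
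3. S. Aubry, G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D* 43, 1990.
4. M. Benaïm, M. W. Hirsch. Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games and Economic Behavior* 29, 1999.
5. Y. K. Cheung, G. Piliouras. Chaos, extremism and optimism: volume analysis of learning in games. *NeurIPS*, 2020.
6. A. Czechowski, G. Piliouras. Poincaré–Bendixson limit sets in multi-agent learning. *AAMAS*, 2022. arXiv:2102.00053.
7. S. Ditlevsen, E. Löcherbach. Multi-class oscillating systems of interacting neurons. arXiv:1512.00265, 2015.
8. T. Gedeon. *Cyclic Feedback Systems*. Memoirs of the AMS 134, 1998.
9. H. Maassen. Addition of freely independent random variables. *Journal of Functional Analysis* 106, 1992.
10. J. Mallet-Paret, G. R. Sell. The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay. *Journal of Differential Equations* 125, 1996.
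11. J. Mallet-Paret, H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations* 2, 1990.
12. P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018. arXiv:1709.02738.
13. T. Peixe, A. A. Rodrigues. Persistent strange attractors in 3D polymatrix replicators. arXiv:2103.11242, 2021.
14. Y. Sato, E. Akiyama, J. D. Farmer. Chaos in learning a simple two-person game. *PNAS* 99, 2002.
15. J. S. Shamma, G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control* 50, 2005.
16. G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control* 6, 1968.
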